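# Exact VC-Dimensions of Unions of Lines under Bounded Collinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal F_k$ be the family of unions of $k$ lines in $\mathbb R^2$. Eleftheriou, Papadopoulos and Westhead computed its VC-dimension for $k\le 3$ and classified the largest shattered sets. We ask how large a shattered set can be if at most $r$ of its points are collinear. Such a set is covered by $k$ lines, so it has at most $rk$ points.

We show that this bound is the exact answer for $r=3$ and all $k\ge 3$, and for every $r\ge3$ and all $k\ge 2^{r^C}$, where $C$ is an absolute constant. It is not attained when $k<2^r/(er^2)$. For fixed $r$ there are $k^{\Theta(k)}$ extremal sets up to isomorphism, and every finite set with at most $r$ collinear points is contained in an extremal set.

## 1. Introduction

The VC-dimension [VC71] records the size of the largest set on which a family of sets produces every possible pattern. It controls sample sizes in learning theory and $\varepsilon$-nets in geometry. For families formed by taking unions it is often known up to a constant factor, but seldom exactly.

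We recall the definitions. A family $\mathcal S$ *isolates* a subset $A$ of a finite set $P$ if $A=S\cap P$ for some $S\in\mathcal S$. It *shatters* $P$ if it isolates every subset of $P$, and its *VC-dimension* is the largest size of a shattered set. We write $\mathcal F_k$ for the family of unions of $k$ lines in $\mathbb R^2$, and $\mathsf{collin}(P)$ for the largest number of collinear points of $P$.

Eleftheriou, Papadopoulos and Westhead [EPW25] proved that $\mathcal F_2$ and $\mathcal F_3$ have VC-dimensions $5$ and $9$. Exactly one of their five shattered nine-point sets has no four collinear points. That set has a striking property. Three lines are only just enough to cover it, and yet three lines cut out each of its subsets. Is this an accident of small numbers?

To make the question precise, let
$$d_k^{(r)}:=\max\{|P| : P\subseteq\mathbb R^2,\ \mathsf{collin}(P)\le r,\ \mathcal F_k\text{ shatters }P\}.$$
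Since $P$ itself must be isolated, $d_k^{(r)}\le rk$. Our first result says that, for large $k$, the other $2^{|P|}-1$ subsets impose no further restriction on the size.

**Theorem A** (Propositions 3.3 and 4.1, Corollary 6.4). *There is an absolute constant $C$ such that the following hold for every $r\ge3$.*

1. *$d_k^{(3)}=3k$ if and only if $k\ge3$.*
2. *$d_k^{(r)}=rk$ for all $k\ge 2^{r^C}$.*
3. *$d_k^{(r)}<rk$ for all $1\le k<2^r/(er^2)$.*

The difficulty in (2) is that no line can be spared. Deleting one point makes a line of the cover unusable, and its other $r-1$ points must be covered again without increasing the number of lines.

Our sets are products $B\times G$, projected to the plane. The factor $G$ can be covered optimally after any few of its points are deleted. The factor $B$ is minimal subject to having $r$ collinear points in each dense subset. Minimality gives it an expansion property, which lets us cover the copies of $G$ that have lost many points.

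We also study the extremal sets. Let $s_k^{(r)}$ be the number of sets attaining $d_k^{(r)}$, up to the shatter-isomorphism of [EPW25]. Their classification gives $s_3^{(3)}=1$. For large $k$ the picture is very different.

**Theorem B** (Corollary 6.4, Proposition 7.2). *Let $r\ge3$.*

1. *If $Q\subseteq\mathbb R^2$ is finite, $\mathsf{collin}(Q)\le r$ and $k\ge2^{(r+|Q|)^C}$, then $Q$ is contained in a set $P$ of $rk$ points which has $\mathsf{collin}(P)=r$ and is shattered by $\mathcal F_k$.*
2. *As $k\to\infty$ we have $\log s_k^{(r)}=\Theta_r(k\log k)$.*

We have not tried to optimise $C$. We leave open whether $k\ge 2^{O(r)}$ suffices in Theorem A(2), and what the least $k$ with $d_k^{(4)}=4k$ is.

**Structure of the paper.** Section 2 reviews earlier work. Section 3 introduces tight sets and fixes terminology. Section 4 treats $r=3$. Section 5 constructs the factor $G$, and Section 6 completes the proof of Theorem A. In Section 7 we count the extremal sets. One probabilistic lemma is proved in Appendix A.

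## 2. Historical Background

Blumer, Ehrenfeucht, Haussler and Warmuth [BEHW89] showed that $k$-fold unions from a family of VC-dimension $d$ have VC-dimension $O(dk\log k)$. This order is attained by abstract families [EA07, Eis09] and by half-spaces in dimension at least four [CMK19]. The closest exact results are those of [EPW25]. Disjoint copies of their nine-point set already give $d_k^{(3)}=3k$ when $3\mid k$. We know of no earlier instance of $d_k^{(r)}=rk$ with $r\ge4$.

An approximate version of Theorem A(2) follows from the density Hales–Jewett theorem, which Füredi [Für91] applied to planar sets with no four collinear points. Write $[n]=\{1,\dots,n\}$.

**Fact 2.1** ([FK91]). *Given $r$ and $\eta>0$, if $m$ is large then every subset of $[r]^m$ of density at least $\eta$ contains $r$ collinear points.*

By greedy covering, $[r]^m$ is shattered by $(1/r+\eta)r^m$ lines. Hence $d_k^{(r)}=(r-o(1))k$ for fixed $r$. Our task is to remove the error term entirely, and Remark 3.4 shows that the obvious candidates fail to do so.

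Alon [Alo12] used Fact 2.1 to bound the size of $\varepsilon$-nets for lines from below. His bound was improved in [BSo18, BSa20], and Hoshen and Samotij [HS26] obtained the optimal order. Our Lemma 6.1 is a version of the Balogh–Solymosi construction [BSo18], with the dependence on the density made explicit.

Section 5 draws on three known ideas. Gruslys, Leader and Tan [GLTa16] and Gruslys, Leader and Tomon [GLTo19] turn coverings modulo $r$ into tilings of a high Cartesian power. We need a variant that survives deletions and has polynomial dimension, and we prove it directly. Our switching sets are in the spirit of the absorbing method [RRS06]. Finally, we control collinearity with a Behrend-type quadric, an idea used for this purpose by Solymosi and Stojaković [SS13].

## 3. The Notion of a Tight Set

From now on $r\ge3$ is fixed. Implicit constants are absolute unless a subscript says otherwise.

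It is convenient to allow finite sets $P\subseteq\mathbb R^m$ for any $m\ge2$. A *trace* on $P$ is its intersection with a line, and a *$j$-line* is a line whose trace has $j$ points. The empty set and all singletons are traces. We write $l_{x,y}$ for the line through $x$ and $y$.

Two finite sets are *isomorphic* if some bijection between them preserves collinearity and non-collinearity of triples. Equivalently, the bijection matches up the traces. For planar sets this is shatter-isomorphism with respect to $\mathcal F_1$.

**Definition 3.1.** A *configuration* is a finite set $P$ with $\mathsf{collin}(P)\le r$.

1. A *block* is a set of $r$ collinear points of $P$. Every block is a trace.
2. A subset of $P$ is *tileable* if it is a disjoint union of blocks.
3. For $A\subseteq P$, we let $c(A)$ be the least number of blocks and singletons whose union is $A$. Thus $c(A)$ lines suffice to isolate $A$.
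4. $P$ is *tight* if $|P|=rk$ for some $k\ge1$ and every subset of $P$ is a union of $k$ traces.

**Lemma 3.2.** *Let $P$ and $P'$ be configurations.*

1. *$P$ is isomorphic to a planar set. If $P$ contains the image of $Q\subseteq\mathbb R^2$ under an injective affine map of $\mathbb R^2$, then the planar set can be chosen to contain $Q$.*
2. *The sum $P\oplus P':=(P\times\{0\}\times\{0\})\cup(\{0\}\times P'\times\{1\})$ is a configuration. Traces on a summand are traces on the sum. The sum is tight if both summands are.*
3. *$P\times P'$ is a configuration. It is tight if $P$ is tight and $P'\neq\emptyset$.*

*Proof.* For (1), a generic linear map to $\mathbb R^2$ is injective on every line and plane spanned by $P$, and on the plane carrying the copy of $Q$. An affine map then returns this copy to $Q$.

For (2), a line on which the last coordinate varies contains at most two points of the sum. Any other line meets at most one summand.

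For (3), every line projects injectively to at least one factor, so it contains at most $r$ points of the product. A trace on a fibre $P\times\{y\}$ is a trace on the product, so we can isolate subsets one fibre at a time. ∎

In particular, $d_k^{(r)}=rk$ if and only if there is a tight configuration with $rk$ points, in any dimension.

**Proposition 3.3** (Necessity). *If $d_k^{(r)}=rk$, then $k\ge 2^r/(er^2)$.*

*Proof.* A set of $n=rk$ points has at most $n^2$ non-empty traces. If it is tight, then
$$2^{rk}\le\sum_{j\le k}\binom{n^2}{j}\le (en^2/k)^k=(er^2k)^k. \qquad ∎$$

**Remark 3.4.** The two standard ways of bounding collinearity meet algebraic obstructions.

First, a planar tight set never lies on an irreducible curve of degree $r$. It would be the complete intersection of that curve with its $k$ covering lines. By the Cayley–Bacharach theorem [EGH96], every curve of degree at most $r+k-3$ through all but one of these $rk$ points contains the last one. So $k$ lines could not isolate the complement of a point.

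Second, for $r=3$ the cube $\{-1,0,1\}^m$ is never tight. Suppose $k=3^{m-1}$ lines isolate the complement of the origin. Then $k-1$ of them carry disjoint blocks, and the last contains the two remaining points $u,v$. Every block has sum $0$ modulo $3$, and so does the whole cube. Hence $v=-u$, and the last line contains the origin, a contradiction.

## 4. The Case of No Four Collinear Points

In this section $r=3$. Since $\mathcal F_1$ and $\mathcal F_2$ have VC-dimensions $2$ and $5$, the next proposition proves Theorem A(1).

**Proposition 4.1.** *For every $k\ge3$ there is a tight set of $3k$ points.*

*Proof.* We construct, by induction, planar tight sets $P$ with the following extra property.

> $(*)$ There are distinct points $x,y,x',y',w\in P$ and a point $w'\in P\setminus\{x',y',w\}$ such that $l_{x,y}$, $l_{y,x'}$ and $l_{x',y'}$ are $2$-lines, and both $P\setminus\{x,y,w\}$ and $P\setminus\{x',y',w'\}$ are tileable.

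For $k=3$ take
$$\begin{aligned}
a_1&=(0,0), & a_2&=(3,0), & a_3&=(6,0),\\
b_1&=(\tfrac32,3), & b_2&=(3,3), & b_3&=(6,3),\\
c_1&=(3,6), & c_2&=(4,2), & c_3&=(6,-6).
\end{aligned}$$
This set is shattered by $\mathcal F_3$ [EPW25, Section 6, Case B]. Its blocks are the three displayed rows and
$$a_1b_1c_1,\quad a_1b_3c_2,\quad a_2b_1c_3,\quad a_2b_2c_1,\quad a_3b_2c_2,\quad a_3b_3c_3.$$
So $(*)$ holds with $(x,y,x',y',w,w')=(a_2,b_3,c_1,a_3,c_3,b_2)$.

Now let $P$ be tight, have $3k$ points, and satisfy $(*)$. Choose a line $l$ which is parallel to no line spanned by $P$ and avoids all points where two spanned lines meet. Let $q=l\cap l_{x,y}$ and $q'=l\cap l_{x',y'}$, and let $p\in l$ lie on no spanned line.

Then $P'=P\cup\{p,q,q'\}$ is a configuration whose only new blocks are $pqq'$, $xyq$ and $x'y'q'$. The sets
$$P'\setminus\{p,q',w\}\quad\text{and}\quad P'\setminus\{p,q,w'\}\tag{4.1}$$
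are tileable. Hence $(w',p,w,q',q,p)$ witnesses $(*)$ in $P'$.

It remains to isolate an arbitrary $A'\subseteq P'$ with $k+1$ lines. Put $A=A'\cap P$ and $E=A'\setminus P$. Choose $k$ distinct lines isolating $A$ in $P$. We may assume that those with at most one point of $P$ avoid $p,q,q'$. Call a chosen line *spoiled* if it contains a new point outside $E$. Only $l_{x,y}$ and $l_{x',y'}$ can be spoiled.

**Case I:** $|E|=3$. No line is spoiled, and we add $l$.

**Case II:** $|E|\le1$. If no line is spoiled, add the trace $E$. If only $l_{x,y}$ is spoiled, then $q\notin E$, and we replace that line by the traces $\{x\}\cup E$ and $\{y\}$. The same argument applies to $l_{x',y'}$. If both are spoiled, then $E\subseteq\{p\}$, and we replace them by the traces $\{x\}\cup E$, $\{y,x'\}$ and $\{y'\}$.

**Case III:** $|E|=2$ and $A=P$. The point missing from $A'$ belongs to one of the two triples removed in (4.1). That triple is not collinear. Use $k$ blocks to tile its complement, and add the line through its other two points.

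**Case IV:** $|E|=2$ and $A\ne P$. At most one line is spoiled. If there is one, discard it and let $S$ be its trace on $P$. Otherwise, since $|A|<3k$, some chosen line has at most two points of $A$ that lie on no other chosen line. Discard it and let $S$ consist of those points. In either case $|S|\le 2$, and we must cover $S\cup E$ by two lines whose traces lie in $A'$.

Call $(e,s)\in E\times S$ *bad* if $l_{e,s}\cap P'\not\subseteq A'$. This happens only when $e=q$ and $A\cap\{x,y\}=\{s\}$, or when $e=q'$ and $A\cap\{x',y'\}=\{s\}$. Distinct bad pairs are therefore disjoint, so $S$ can be matched into $E$ without using a bad pair. Take the lines of this matching, and a singleton for each unmatched point of $E$. ∎

## 5. Robust Configurations

We return to an arbitrary $r\ge3$, and first deal with deletions of few points.

**Definition 5.1.** A configuration $G$ is *robust* if $|G|>2r^3$ and $G\setminus N$ is tileable for every $N\subseteq G$ with $|N|\le 2r^3$ and $r\mid |N|$. In particular, $r\mid|G|$.

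**Lemma 5.2.** *If $G$ is robust, $A\subseteq G$ and $|G\setminus A|\le2r^3$, then $c(A)\le\lceil |A|/r\rceil$.*

*Proof.* Let $j$ be the remainder of $|A|$ modulo $r$. Deleting any $j$ points of $A$ leaves a non-empty tileable set. This settles the case $j=0$, and shows that $A$ contains a block $\ell$. If $j>0$, delete $j$ points of $\ell$, tile the rest of $A$, and add $\ell$. ∎

Our robust configuration will be a power of the following one.

**Lemma 5.3.** *Let $Q\subseteq\mathbb R^2$ be a configuration, possibly empty. There is a planar configuration $H\supseteq Q$ with $|H|\le(r+|Q|)^{O(1)}$, together with $F\subseteq H$ and $o\in H\setminus F$, satisfying the following conditions.*

- **(H1)** *$H$ is tileable.*
- **(H2)** *$F$ contains a block, and $|F|\ge10r^8$.*
- **(H3)** *For each $p\in F$ there is a set $W_p\subseteq H\setminus(F\cup\{o\})$ of $r^2-1$ points such that $W_p\cup\{p\}$ and $W_p\cup\{o\}$ are both tileable.*
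- **(H4)** *Put $F_0=F$, and let $F_{j+1}$ consist of $F_j$ and all points $x$ lying in a block $\ell$ with $\ell\setminus\{x\}\subseteq F_j$. Then $F_2=H$.*

*Proof.* **Step 1: a supply of $(r-1)$-lines.** Let $n=6r^7+|Q|$. Choose $\rho$ such that at least $n/3$ vectors $a\in[n]^3$ satisfy $\|a\|^2=\rho$. Define
$$R=\{(x,\,y,\,\|y\|^2-\rho x^2) : x\in\{0,\dots,r-2\},\ y\in[rn]^3\}\subseteq\mathbb R^5.$$
The points with a given $x$ lie on a paraboloid, so no three of them are collinear. Hence $\mathsf{collin}(R)\le r-1$.

If $a,b\in[n]^3$ and $\|a\|^2=\rho$, then the points with $y=b+xa$ have last coordinate $\|b\|^2+2x\langle a,b\rangle$, so they are collinear. Thus $R$ has at least $n^4/3$ distinct $(r-1)$-lines. We call these the *reserve lines*.

Let $F$ be the sum of $R$, $Q$ and one block. Then $n^3\le|F|\le r^4n^3$, which gives (H2).

**Step 2: the sets $W_p$.** Let $W=\{0,\dots,r-1\}^2\setminus\{(0,0)\}$. The set $W\cup\{(-1,0)\}$ is tiled by its rows, and $W\cup\{(0,-1)\}$ by its columns.

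The union of these two sets is a configuration. Indeed, a line through $(-1,0)$ and $r$ points of $W$ would meet $W$ in both column $0$ and column $r-1$. The first condition forces its slope to be at least $1$, which rules out the second. The point $(0,-1)$ is symmetric, and the line joining these two points misses $W$.

Suppose $F\subseteq\mathbb R^m$, and regard $\mathbb R^m$ as a subspace of $\mathbb R^m\times\mathbb R\times\mathbb R^F$. Let $o=(0,1,0)$, and let $e_p$, for $p\in F$, be the basis vectors of the last factor. Define the injective affine map $\psi_p$ on $\mathbb R^2$ by
$$(-1,0)\mapsto p,\qquad(0,-1)\mapsto o,\qquad (0,0)\mapsto e_p.$$
Put $W_p=\psi_p(W)$ and $H_1=F\cup\{o\}\cup\bigcup_pW_p$.

The $e_p$-coordinate is non-zero on $W_p$ and zero on the rest of $H_1$. So a line with exactly one point of $W_p$ has at most two points of $H_1$. A line with two points of $W_p$ lies in the plane $\psi_p(\mathbb R^2)$, which meets $H_1$ only in $W_p\cup\{p,o\}$. A line through $o$ meets $F$ at most once.

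Therefore $H_1$ is a configuration satisfying (H3), and the reserve lines are still $(r-1)$-lines. By Lemma 3.2(1) we may now assume that $Q\subseteq H_1\subseteq\mathbb R^2$. Note that
$$r|H_1|=r(r^2|F|+1)\le 2r^7n^3\le n^4/3.\tag{5.1}$$

**Step 3: completion.** We process the points $z\in H_1$ one at a time, using $r-1$ reserve lines for each. At most $|H_1|$ reserve lines pass through $z$. So by (5.1) we can select $r-1$ unused reserve lines that miss $z$.

Choose a line $l$ through $z$ which is parallel to no line spanned by the current set, and which contains no point other than $z$ where two spanned lines meet. Add the $r-1$ points where $l$ crosses the selected lines. They are distinct and new, and each lies on exactly one previously spanned line.

Thus $l$ and the selected lines become $r$-lines, and every other line through a new point has at most two points. In particular the set is still a configuration, and the unused reserve lines are unchanged.

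Let $H$ be the final set, so $|H|=r|H_1|$. The blocks on the lines $l$ tile $H$, which gives (H1). Every point added in this step lies in $F_1$, and hence every $z\in H_1$ lies in $F_2$. This gives (H4). ∎

Fix $H$, $F$ and $o$ as in Lemma 5.3. The next definition measures how many extra dimensions are needed to repair a deletion from $H$.

**Definition 5.4.** A *$d$-box* is a product of $d$ blocks of $H$, and a $0$-box is a point. A set $S\subseteq H$ is *$d$-good* if $(H\times\Lambda)\setminus(S\times\{z\})$ is tileable for every $d$-box $\Lambda$ and every $z\in\Lambda$.

Thus $S$ is $0$-good exactly when $H\setminus S$ is tileable. By (H1), a $d$-good set is also $(d+1)$-good.

**Lemma 5.5.**

1. *If $H\setminus S$ is a disjoint union of $j$ sets that are $d$-good, then $S$ is $(d+j)$-good.*
2. *Tileable sets are $1$-good. A disjoint union of $j$ sets that are $d$-good is $(d+j+1)$-good.*
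3. *(Exchange.) Let $p\in S$ and $q\notin S$, and let $W$ be disjoint from $S\cup\{q\}$. If $S$, $W\cup\{p\}$ and $W\cup\{q\}$ are $d$-good, then $(S\setminus\{p\})\cup\{q\}$ is $(d+6)$-good.*

*Proof.* For (1), let $H\setminus S=S_1\sqcup\dots\sqcup S_j$. Write a $(d+j)$-box as $\Lambda'\times\Lambda''$, where $\Lambda'$ is a $j$-box, and write $z=(z',z'')$. Let $\mu_i$ be the block of $\Lambda'$ obtained by varying the $i$-th coordinate of $z'$.

The sets $S_i\times\mu_i\times\{z''\}$ are disjoint and tileable. Together they meet $H\times\{z\}$ in exactly $(H\setminus S)\times\{z\}$. For $u\in\mu_i\setminus\{z'\}$, they meet the slab $H\times\{u\}\times\Lambda''$ in exactly $S_i\times\{u\}\times\{z''\}$. The rest of this slab is tileable because $S_i$ is $d$-good. All remaining points lie in untouched copies of $H$, which are tileable by (H1).

For (2), the complement of a tileable set is $0$-good, and the complement of the disjoint union is $(d+j)$-good by (1). Now apply (1) with a single part.

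For (3), the complement of $S\sqcup(W\cup\{q\})$ is $(d+2)$-good by (1). Its disjoint union with $W\cup\{p\}$ is the complement of $(S\setminus\{p\})\cup\{q\}$. Apply (1) again. ∎

**Lemma 5.6.** *If $S\subseteq H$, $r\mid|S|$ and $|S\setminus F|\le1$, then $S$ is $(25r+|H|)$-good.*

*Proof.* We show, for $j=0,1,2$, that every $r$-set consisting of one point of $F_j$ and $r-1$ points of $F$ is $(1+12r+6jr)$-good.

For $j=0$, start with a block contained in $F$, which is $1$-good. To replace a point $p$ by a point $q\in F$, exchange $p$ for $o$ using $W_p$, and then exchange $o$ for $q$ using $W_q$. Every $r$-subset of $F$ is reached in at most $2r$ exchanges.

For the inductive step, let $x\in F_{j+1}\setminus F_j$, and let $\ell\ni x$ be a block with $\ell\setminus\{x\}\subseteq F_j$. Let $T\subseteq F$ have $r-1$ points. Choose a set $W\subseteq F\setminus(\ell\cup T)$ of $r-1$ points. Starting from $\ell$, exchange the points $p\in\ell\setminus(T\cup\{x\})$ one at a time for the points $q\in T\setminus\ell$. The inductive hypothesis applies to both $W\cup\{p\}$ and $W\cup\{q\}$. We reach $T\cup\{x\}$ in fewer than $r$ exchanges.

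Finally, by (H4), $S$ is a disjoint union of at most $|H|$ sets that are $(24r+1)$-good. Apply Lemma 5.5(2). ∎

**Proposition 5.7.** *$H^{t+1}$ is robust for some $t\le(r|H|)^{O(1)}$.*

*Proof.* Put
$$K=2r^3,\quad \sigma=2r^4,\quad d=25r+|H|,\quad u=K+rK\sigma|H|,\quad t=d+u^2.$$
We write $\mathbf 1_S$ for an indicator function, and $\mathbf 1_x$ for $\mathbf 1_{\{x\}}$. Congruences are pointwise and modulo $r$. Lists of blocks may contain repetitions.

*Claim 1.* For each $x\in H$ there is a list of at most $\sigma$ blocks $\ell$ of $H$ with $\mathbf 1_x-\mathbf 1_o+\sum_\ell\mathbf 1_\ell\equiv0$.

*Proof of Claim 1.* If $x\in F$, then (H3) expresses $\mathbf 1_x-\mathbf 1_o$ as a signed sum of $2r$ blocks. If $x$ lies in a block $\ell$, then
$$\mathbf 1_x-\mathbf 1_o\equiv\mathbf 1_\ell-\sum_{y\in\ell\setminus\{x\}}(\mathbf 1_y-\mathbf 1_o).$$
So $2r^2$ signed blocks suffice on $F_1$, and $2r^3$ suffice on $F_2=H$. Move all terms to one side, and replace each term $-\mathbf 1_\ell$ by $r-1$ copies of $\mathbf 1_\ell$. $\blacksquare_{\text{Claim 1}}$

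*Claim 2.* Let $\bar o=(o,\dots,o)\in H^t$. For each $y\in H^t$ there is a list of at most $\sigma|H|$ blocks $\ell$ of $H^t$ with $\mathbf 1_y-\mathbf 1_{\bar o}+\sum_\ell\mathbf 1_\ell\equiv0$, such that no point lies in more than $2\sigma$ of them.

*Proof of Claim 2.* Let $h_1,\dots,h_j$ be the distinct entries of $y$ other than $o$. If $j=0$, take the empty list. Otherwise, for $x\in H$, obtain $\varphi_i(x)$ from $y$ by writing $o$ in the positions of $h_1,\dots,h_{i-1}$ and $x$ in the positions of $h_i$.

Each $\varphi_i$ is injective and affine, so it maps blocks to blocks. Moreover,
$$\varphi_1(h_1)=y,\qquad\varphi_i(o)=\varphi_{i+1}(h_{i+1}),\qquad\varphi_j(o)=\bar o.$$
Apply $\varphi_i$ to the list that Claim 1 gives for $h_i$, and concatenate the results. The congruences telescope. If $i'\ge i+2$, then $\varphi_i(H)$ and $\varphi_{i'}(H)$ are disjoint, since their points differ in the positions of $h_{i+1}$. This gives the bound $2\sigma$. $\blacksquare_{\text{Claim 2}}$

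Now let $N\subseteq H^{t+1}$ satisfy $|N|\le K$ and $r\mid|N|$. For each pair of points of $N$, mark a coordinate in which they differ. Some coordinate is unmarked, and by symmetry we may assume it is the first. Then the projection $\pi:H\times H^t\to H^t$ is injective on $N$.

Sum Claim 2 over $y\in\pi(N)$. Since $r\mid|N|$, the terms $\mathbf 1_{\bar o}$ disappear. We obtain blocks $\ell_1,\dots,\ell_s$ of $H^t$, with $s\le K\sigma|H|$, such that
$$\mathbf 1_{\pi(N)}+\sum_{i=1}^s\mathbf 1_{\ell_i}\equiv0.\tag{5.2}$$
Each $\ell_i$ meets at most $2rK\sigma=8r^8$ members of the list. By (H2) we can greedily choose $f_1,\dots,f_s\in F$ so that no $f_i$ is the first coordinate of a point of $N$, and $f_i\ne f_j$ whenever $i\neq j$ and $\ell_i\cap\ell_j\ne\emptyset$.

The blocks $\{f_i\}\times\ell_i$ are disjoint from each other and from $N$. Let $N'$ be the union of $N$ and these blocks. It suffices to tile the complement of $N'$.

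For $y\in H^t$, let $S_y=\{x:(x,y)\in N'\}$. By (5.2), $r$ divides $|S_y|$. Since $\pi$ is injective on $N$, we have $|S_y\setminus F|\le1$. So $S_y$ is $d$-good by Lemma 5.6.

At most $u$ points $y$ have $S_y\ne\emptyset$. Mark a distinguishing coordinate for each pair of them, and select $d$ unmarked coordinates of $H^t$. Partition $H^t$ into copies of $d$-boxes, by tiling $H$ in each selected coordinate and fixing all the other coordinates. Each part $\Lambda$ contains at most one $y$ with $S_y\neq\emptyset$. Hence $(H\times\Lambda)\setminus N'$ is tileable for every part, as required. ∎

## 6. The General Case

We now construct the factor $B$. For a configuration $B$, let $\alpha(B)$ be the largest size of a subset containing no block.

**Lemma 6.1.** *For every $0<\eta<1$ there is a configuration $B$ with $|B|\le(r/\eta)^{O(r^2)}$ and $\alpha(B)<\eta|B|$.*

The proof is in Appendix A. A reader interested only in sufficiently large $k$ can use Fact 2.1 instead.

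**Lemma 6.2.** *The configuration in Lemma 6.1 can be chosen with the following property. If $X\subseteq Y\subseteq B$ and $|X|>\eta|Y|$, then some block of $B$ meets $X$ and avoids $Y\setminus X$.*

*Proof.* Pass to an inclusion-minimal subset $B$ with $\alpha(B)<\eta|B|$. Since $Y$ is non-empty, $B\setminus Y$ has a subset $I$ which contains no block and satisfies $|I|\ge\eta|B\setminus Y|$. Then $|I\cup X|>\eta|B|$, so $I\cup X$ contains a block. This block meets $X$ and avoids $Y\setminus X$. ∎

For $A\subseteq B\times G$ and $b\in B$, write $A_b=\{y\in G:(b,y)\in A\}$.

**Proposition 6.3** (Sufficiency). *Let $G$ be robust and put $g=|G|$. Let $B$ be given by Lemma 6.2 with $\eta=1/(4g^{r^2+2})$. Then every $A\subseteq B\times G$ satisfies*
$$c(A)\le\frac{|B|\,g}{r}-\frac{|U|}{2},\qquad\text{where }U=\{b\in B:|G\setminus A_b|\ge r\}.$$

*Proof.* Call $b$ *heavy* if $|G\setminus A_b|\ge r^3+r$. Heavy points belong to $U$. A *bundle* is a set $\ell\times T$, where $\ell$ is a block of $B$ containing a heavy point and $T$ is any $r$-subset of $G$. A bundle is the union of the $r$ blocks $\ell\times\{y\}$ with $y\in T$.

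Choose a maximal collection of pairwise disjoint bundles contained in $A$, subject to the condition that at most one of them meets $\{b\}\times G$ whenever $b$ is not heavy. Let $m_b$ be the number of chosen bundles meeting $\{b\}\times G$. Let $A'$ be the part of $A$ outside the chosen bundles. Then $|A'_b|=|A_b|-rm_b$. Each bundle contributes $r$ to $\sum_b m_b$, so
$$c(A)\le\sum_{b\in B}\big(m_b+c(A'_b)\big).\tag{6.1}$$

*Claim.* At most $|U|/(2g)$ heavy points $b$ satisfy $|A'_b|\ge r^2$.

*Proof of Claim.* Each bundle has at least $r$ points in $U\times G$, so at most $g|U|/r$ bundles were chosen. Hence $Y=U\cup\{b:m_b>0\}$ has at most $2g|U|$ points.

Fix $T'\subseteq G$ with $|T'|=r^2$, and let $X$ be the set of heavy $b$ with $T'\subseteq A'_b$. Suppose that $|X|>\eta|Y|$. By Lemma 6.2 some block $\ell$ meets $X$ and avoids $Y\setminus X$.

Every $b\in\ell\setminus X$ lies outside $Y$, so $A'_b=A_b$ misses at most $r-1$ points of $T'$. Therefore at least $r^2-(r-1)^2\ge r$ points $y\in T'$ satisfy $\ell\times\{y\}\subseteq A'$. Any $r$ of them give a further bundle. It respects our condition, because every point of $\ell$ that is not heavy has $m_b=0$. This contradicts maximality.

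Thus $|X|\le2\eta g|U|$. Summing over the at most $g^{r^2}$ choices of $T'$ proves the claim. $\blacksquare_{\text{Claim}}$

We now bound the terms of (6.1).

**Case I:** $b$ is not heavy. Then $|G\setminus A'_b|<r^3+2r\le2r^3$. By Lemma 5.2,
$$m_b+c(A'_b)\le m_b+\lceil|A'_b|/r\rceil=\lceil|A_b|/r\rceil.$$
This is $g/r$ if $b\notin U$, and at most $g/r-1$ if $b\in U$.

**Case II:** $b$ is heavy. Then $m_b\le|A_b|/r\le g/r-r^2-1$. Cover $A'_b$ by singletons. The term is at most $g/r-1$ if $|A'_b|<r^2$, and at most $g/r-1+g$ otherwise.

By the Claim, the sum in (6.1) is at most $|B|g/r-|U|+g\cdot|U|/(2g)$. ∎

The following corollary is Theorem B(1). Taking $Q=\emptyset$ gives Theorem A(2).

**Corollary 6.4.** *There is an absolute constant $C$ such that, for every configuration $Q\subseteq\mathbb R^2$ and every $k\ge2^{(r+|Q|)^C}$, some planar tight set of $rk$ points contains $Q$.*

*Proof.* Lemma 5.3 and Proposition 5.7 give a robust configuration $G$ which contains an affine copy of $Q$ and has $\log|G|\le(r+|Q|)^{O(1)}$. Take $B$ as in Proposition 6.3, so that $\log|B|=O(r^4\log|G|)$. Then $P=B\times G$ is tight. Write $|P|=rk_1$.

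Obtain $P^-$ by deleting $r$ points from one fibre $\{b\}\times G$. Every $A\subseteq P^-$ has $|U|\ge1$ in Proposition 6.3. Since $c(A)$ is an integer, $c(A)\le k_1-1$. So $P^-$ is tight as well.

If $k\ge k_1^2$, then $k-k_1$ is a non-negative integer combination of $k_1$ and $k_1-1$. Take the sum of $P$ and the corresponding copies of $P$ and $P^-$, and apply Lemma 3.2. Finally, $\log (k_1^2)\le(r+|Q|)^{O(1)}$. ∎

## 7. Counting Tight Sets

For the upper bound in Theorem B(2) we use a theorem of Rónyai, Babai and Ganapathy.

**Fact 7.1** ([RBG01]). *Let $f_1,\dots,f_m$ be real polynomials of degree at most $D$ in $N$ variables. As $x$ ranges over $\mathbb R^N$, the set $\{i:f_i(x)=0\}$ takes at most $\binom{mD+N}{N}$ values.*

**Proposition 7.2.** *As $k\to\infty$, we have $\log s_k^{(r)}=\Theta_r(k\log k)$.*

*Proof.* Put $n=rk$. The isomorphism type of $n$ points in the plane is determined by the vanishing pattern of $\binom n3$ quadratic polynomials in $2n$ variables. So Fact 7.1 gives $s_k^{(r)}\le n^{O(n)}$.

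For the lower bound, fix $k_0$ such that $d^{(r)}_{j}=rj$ for all $j\ge k_0$. Let $v=\lfloor(k-k_0)/(3k_0)\rfloor$. Choose tight sets $T$ and $T'$ with $rk_0$ and $r(k-3vk_0)$ points respectively. For each graph $\Gamma$ on $[v]$ with $2v$ edges, let
$$Y_\Gamma=\{e_1,\dots,e_v\}\cup\{(e_i+e_j)/2:ij\in\Gamma\}\subseteq\mathbb R^v.$$
The only collinear triples in $Y_\Gamma$ are $\{e_i,(e_i+e_j)/2,e_j\}$ for $ij\in\Gamma$. So $Y_\Gamma$ is a configuration with $3v$ points. By Lemma 3.2, $(T\times Y_\Gamma)\oplus T'$ is a tight set of $n$ points containing a copy of $Y_\Gamma$.

The graph $\Gamma$ is determined by such a copy together with the positions of $e_1,\dots,e_v$ in it. Hence one isomorphism type arises from at most $2^nn^v$ graphs. Since $v=\Theta_r(k)$,
$$s_k^{(r)}\ge\binom{\binom v2}{2v}2^{-n}n^{-v}\ge\Big(\frac{v-1}4\Big)^{2v}2^{-n}n^{-v}=\exp\big(v\log v-O_r(v)\big).\qquad ∎$$

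**Remark 7.3.** These numbers all come from a single set system. There are countably many isomorphism types of configurations. By Lemma 3.2(1) and (2) we can add them one at a time, obtaining an infinite set $X_r\subseteq\mathbb R^2$ which has no $r+1$ collinear points and contains every type.

Then $d_k^{(r)}$ is the VC-dimension of $\mathcal F_k$ restricted to $X_r$, and $(s_k^{(r)})_k$ is the maximal-shattering sequence, in the sense of [EPW25], of lines on $X_r$. Section 3 of that paper asks whether such sequences are always non-decreasing. Its own classification gives $s_2^{(3)}=2$ and $s_3^{(3)}=1$, so $X_3$ answers the question in the negative.

## Appendix A. The Proof of Lemma 6.1

As in [BSo18], we take a random subset of a high-dimensional grid and delete a point from each collinear $(r+1)$-set. Balogh and Solymosi analyse this construction with hypergraph containers. We give a self-contained entropy argument instead. For related uses of entropy, see [KS23].

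Set
$$L=\lceil(10r/\eta)^2\rceil,\quad M=L^{5r},\quad V=[M]^{r+1},\quad n=|V|,\quad p=\tfrac19L^{-5(r+1)},\quad q=p/L.$$
Let $R$ contain each point of $V$ independently with probability $p$. Obtain the configuration $B$ by deleting one point from each collinear $(r+1)$-subset of $R$. Let $I$ be a largest subset of $R$ with no $r$ collinear points, chosen by a fixed rule. Then $\alpha(B)\le|I|$ and $|B|\le n=(r/\eta)^{O(r^2)}$. It suffices to prove that $\mathbb E|I|<\eta\,\mathbb E|B|$.

*Claim 1.* $\mathbb E|B|\ge pn/2$.

*Proof of Claim 1.* A collinear $(r+1)$-subset of $V$ is specified by an endpoint, a primitive integer direction $u$, and $r$ further points on that ray. For each $j\le M$ there are at most $2(r+1)(3j)^r$ directions with $\|u\|_\infty=j$, and each allows at most $(M/j)^r$ choices of further points. So there are at most $2(r+1)3^rM^{r+1}n$ such subsets. Since $p^rM^{r+1}=9^{-r}$, the expected number contained in $R$ is at most $2(r+1)3^{-r}pn\le pn/2$. $\blacksquare_{\text{Claim 1}}$

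Order $V$ linearly. Let $\xi_v$ be the indicator of $v\in I$, and define
$$a_v=\mathbb P\big(v\in I\mid(\xi_w)_{w<v}\big),\qquad Z=\{v:a_v\ge q\}.$$

*Claim 2.* $\mathbb E|Z|\le3rn/L$.

*Proof of Claim 2.* Let $J=M/L^2$, and let $D$ be the number of primitive vectors in $[J]^{r+1}$. Then $D\ge J^{r+1}(1-\sum_{j\ge2}j^{-4})\ge J^{r+1}/2$, and so
$$Dq^{r-1}\ge\tfrac12\,9^{1-r}L^{2r+4}\ge L^2.\tag{A.1}$$

For each such vector $u$, the lines of direction $u$ partition $V$ into progressions with difference $u$. Cut each progression into *runs* of $L$ consecutive points, discarding fewer than $L$ points at its far end. There are at most $Dn/L$ runs, and two distinct runs share at most one point.

Let $\deg v\le D$ be the number of runs containing $v$. If $v$ is discarded in direction $u$, then $v+Lu\notin V$, so some coordinate of $v$ exceeds $M-M/L$. Hence
$$\sum_v(D-\deg v)\le(r+1)Dn/L.\tag{A.2}$$

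Put $\theta_v=\xi_v/a_v$ if $v\in Z$, and $\theta_v=1$ otherwise. Write $\theta(S)=\prod_{v\in S}\theta_v$. Each $\theta_v$ has conditional mean $1$ given $(\xi_w)_{w<v}$, so $\mathbb E\,\theta(S)=1$ for every fixed $S\subseteq V$. If $S$ is collinear and $\theta(S)\ne0$, then $S\cap Z\subseteq I$. In that case $|S\cap Z|\le r-1$, and therefore $\theta(S)\le q^{1-r}$.

For a run $E$ and a point $v\in E$, let $E_{<v}=\{w\in E:w<v\}$. Put $Y_v=\sum_{E\ni v}\theta(E_{<v})$. For fixed $v$ the sets $E_{<v}$ are pairwise disjoint, so the summands are pairwise uncorrelated. Each has mean $1$ and second moment at most $q^{1-r}$. By (A.1),
$$\mathbb E|Y_v-\deg v|\le(Dq^{1-r})^{1/2}\le D/L.\tag{A.3}$$

The event $v\in Z$ is determined by $(\xi_w)_{w<v}$. Hence $\mathbb E[\mathbf 1_Z(v)\theta(E_{<v})]=\mathbb E[\mathbf 1_Z(v)\theta(E)]$, and
$$\sum_v\mathbb E[\mathbf 1_Z(v)Y_v]=\sum_E\mathbb E\big[|E\cap Z|\,\theta(E)\big]\le(r-1)Dn/L.\tag{A.4}$$

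Finally, $D\,\mathbf 1_Z(v)\le(D-\deg v)+|Y_v-\deg v|+\mathbf 1_Z(v)Y_v$. Summing over $v$ and using (A.2)–(A.4) gives $\mathbb E|Z|\le(2r+1)n/L$. $\blacksquare_{\text{Claim 2}}$

Since $I\subseteq R$, we have $\mathbb P(I=S)\le p^{|S|}$ for every $S$. So the entropy of $I$, in natural units, is at least $\mathbb E|I|\ln(1/p)$. By the chain rule it is at most $\sum_v\mathbb E[a_v\ln(e/a_v)]$, where a term with $a_v=0$ is read as $0$. As $\mathbb E|I|=\sum_v\mathbb E a_v$, comparing the two bounds gives
$$\mathbb E|I|\le\sum_v\mathbb E\big[a_v\ln(e^2p/a_v)\big].$$

Since $\ln x\le x/e$, the quantity in brackets is always at most $ep$. Since $\ln x\le\sqrt x$, it is at most $e\sqrt{pa_v}\le ep/\sqrt L$ when $v\notin Z$. By Claims 1 and 2 and the choice of $L$,
$$\mathbb E|I|\le epn\Big(\frac{3r}L+\frac1{\sqrt L}\Big)<\frac{\eta pn}2\le\eta\,\mathbb E|B|.\qquad ∎$$
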